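# Associative Sums and Consistencies in Social Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency axiom for social ranking solutions is determined by a way of adding two rankings of coalitions. We ask which ways there are, assuming that the addition is associative and looks only at the numbers of equivalence classes of the two rankings.

If the sum is unique, there are two possibilities. Either the rankings are placed on a common scale, or, up to a bounded number of classes, they are cut into tiers of fixed rational proportions and concatenated tier by tier. If several sums are allowed and admissible sums remain admissible when a class is deleted, we obtain an exact list. Its single-valued members are the concatenation, top-aligned and bottom-aligned sums of Suzuki, Aleandri and Moretti, up to the order of the summands.

For neutral and weakly coalitionally anonymous solutions on a countably infinite population, we determine every implication between conjunctions of the consistency axioms on this list. Finally, we show that single-valued associative sums that are monotone in the number of classes can imitate merging by percentiles with logarithmic error, and that this order is optimal.

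## 1 Introduction

Suppose that a faculty wants to rank its researchers, and each department submits a ranking of its own research teams. A *social ranking solution* (SRS) turns a ranking of teams into a ranking of individuals. Before it can be applied to the whole faculty, the departmental rankings have to be merged. *Consistency* asks that a comparison of two researchers supported by both rankings survive the merger.

Suzuki and Horita [13] imposed this requirement for every possible merger. Suzuki, Aleandri and Moretti [12] imposed it for three particular ones: stacking one ranking above the other, aligning their best classes, and aligning their worst classes. They argued that the choice of sum is what tells solutions apart, and they proposed the logical relations between consistency axioms as a subject for further work. Both points raise a prior question: what are all the notions of sum?

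A third department suggests a basic requirement. Consider merging by percentiles, where the $i$-th of $l$ classes is placed at $i/l$. Let three departments submit rankings with 2, 3 and 4 classes. Merging the first two gives four classes, so the best team of the second department ends up tied with the best team of the third. If the last two departments are merged first, these teams are not tied. To prevent such dependence on the agenda, the sum must be *associative*.

We study associative sums that, like those of [12, 13], depend only on how many classes each ranking has.

- **Single-valued sums (Theorem 1).** Such a sum either aligns the rankings on a common scale or stays within a bounded distance of a tiered concatenation. No further axiom is needed.
- **Hereditary sums (Theorem 2).** We allow several admissible sums and require that deleting a class preserve admissibility. The possibilities are the four notions of [12, 13], two further ones, and two sequences leading from top and bottom alignment to unrestricted merging.
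- **The resulting axioms (Theorems 3 and 4).** For neutral and weakly coalitionally anonymous solutions on an infinite population, we find all logical relations among the axioms of Theorem 2. We also find all solutions consistent with any given aligned sum.
- **Percentiles (Theorem 5).** Among single-valued sums that are monotone in the number of classes, the least possible deviation from merging by percentiles is logarithmic.

Section 2 sets up the model. Section 3 defines sums and consistency, and Section 4 gives the remaining axioms. Section 5 contains the theorems, and Section 6 concludes.

### Related literature

The closest works are [12] and [13]. Suzuki, Moretti and Ruellé [14] use class-by-class merging of equally long rankings to characterize a Borda solution. Suzuki [11] works with the infinite population adopted here, and joins rankings along a shared class in a way that resembles our hinged sum. These papers start from given sums and do not classify them.

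Our question is modelled on Muraki's classification of the notions of independence as associative products [7]. The patterns below are Hoffman's quasi-shuffles [3], and heredity is analogous to uniformity in apportionment [1]. Lemma 1 and Theorem 4(1) adapt the scoring arguments of Smith [10], Young [15] and Pivato [8].

Two steps in the proof of Theorem 3 have precedents. Invariance at both ends of a ranking underlies the geometric scoring rules of [4]. The fact that four positions suffice parallels Lindner's classification of monomial preorders invariant under increasing maps [6]. Theorem 5 uses two classical results on discrepancy [5, 9].

## 2 Social ranking solutions

Let $X$ be a countably infinite set of individuals, and write $[l]=\{1,\dots,l\}$. A *coalition* is a finite nonempty subset of $X$. A *ranking* is a weak order on a finite nonempty set of coalitions. We write it as $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$, listing its equivalence classes from best to worst.

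**Definition 1.** An *SRS* $R$ assigns to each ranking $\succsim$ a reflexive and complete binary relation $R_\succsim$ on $X$.

The *verdict* on $(x,y)$ is $1$, $0$ or $-1$ according as $x$ is strictly better than, indifferent to, or strictly worse than $y$. Let $x_k$ be the number of coalitions in $\Sigma_k$ that contain $x$, and put $\theta_\succsim(x)=(x_1,\dots,x_l)$.

*Lex-cel* [2] compares these vectors lexicographically. *S lex-cel* [12] does so after replacing every positive entry by $1$. A *strict scoring solution* has real weights $w^l_1>\dots>w^l_l>0$ for each $l$, and compares individuals by $\sum_k w^l_kx_k$.

## 3 Consistency

Two rankings are *disjoint* if no coalition occurs in both. A *sum* of disjoint rankings $\succsim_1,\succsim_2$ is a ranking of all their coalitions that restricts to each of them.

Every class of a sum is a class of $\succsim_1$, a class of $\succsim_2$, or the union of one of each. Recording these cases as $\mathsf A$, $\mathsf B$ and $\mathsf C$, from best to worst, gives the *pattern* of the sum. The pattern has *type* $(l,m)$ if the summands have $l$ and $m$ classes. The summands and the pattern determine the sum.

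**Definition 2.** A *scheme* $\mathcal P$ is a set of patterns containing at least one of each type $(l,m)$ with $l,m\ge1$. We write $\succsim_1\oplus\succsim_2$ for the set of sums whose pattern is in $\mathcal P$.

The scheme is *deterministic* if it has exactly one pattern $\pi(l,m)$ of each type. In that case $l*m$ denotes the length of $\pi(l,m)$, so that
$$\max(l,m)\le l*m\le l+m.$$

**Definition 3.** An SRS is *consistent for a pattern* if the following holds for every sum with that pattern and all $x,y\in X$. Whenever both summands give a nonnegative verdict on $(x,y)$, the sum gives the larger of the two verdicts. An SRS is *consistent for a scheme* if it is consistent for all its patterns.

This restates conditions (1)–(4) of [12]. In particular, if one summand ties $x$ and $y$, the sum has the verdict of the other summand. Exchanging $\mathsf A$ and $\mathsf B$ gives the *reverse* of a scheme, which defines the same axiom.

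The following schemes will be needed.

| Scheme | Admissible sums | Axiom |
|---|---|---|
| concatenation | pattern $\mathsf A^l\mathsf B^m$ | CCON |
| hinged | patterns $\mathsf A^l\mathsf B^m$ and $\mathsf A^{l-1}\mathsf C\mathsf B^{m-1}$ | HCON |
| shuffle | all patterns without $\mathsf C$ | SCON |
| full | all patterns | CON |
| $\mathcal T_k$, $k\ge1$ | described below | TCON$_k$ |
| $\mathcal B_k$, $k\ge1$ | patterns of $\mathcal T_k$ read backwards | BCON$_k$ |

For $\mathcal T_k$, take levels $1,2,\dots$ from best to worst. A ranking with $l$ classes may be placed, in order, on any $l$ of the first $\max(k,l)$ levels. The coalitions of the two rankings are then compared by level. Thus TCON$_1$ and BCON$_1$ are the axioms TCON and BCON of [12].

We next generalize alignment and concatenation.

**Definition 4.** A deterministic scheme is *aligned* if it arises as follows. There is a linearly ordered set $\Lambda=\bigcup_{l\ge1}W_l$, called the *scale*. Each *window* $W_l$ has $l$ points, and the union of any two windows is a window. A ranking with $l$ classes is placed on $W_l$, and coalitions are compared by their places on $\Lambda$.

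**Example 1.** Obtain $W_{l+1}$ from $W_l$ by inserting a new point in any position $i_l\in[l+1]$. This gives a continuum of aligned schemes. Top alignment is $i_l=l+1$, and bottom alignment is $i_l=1$. Windows need not be nested: take disjoint blocks of sizes $1,2,4,\dots$ and form $W_l$ from the binary expansion of $l$.

A *tier structure* $\tau$ is a finite sequence $(\alpha_1,\varepsilon_1),\dots,(\alpha_r,\varepsilon_r)$. The $\alpha_j$ are positive rationals with sum $1$, and $\varepsilon_j\in\{+,-\}$. Let $\tau(l,m)$ be the word obtained by writing, for $j=1,\dots,r$ in turn,
$$\mathsf A^{\lfloor\alpha_jl\rfloor}\mathsf B^{\lfloor\alpha_jm\rfloor}\ \text{ if }\varepsilon_j=+,\qquad \mathsf B^{\lfloor\alpha_jm\rfloor}\mathsf A^{\lfloor\alpha_jl\rfloor}\ \text{ if }\varepsilon_j=-.$$
The *distance* between two words is the least number of insertions and deletions of letters that turn one into the other.

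**Definition 5.** A deterministic scheme is *tiered*, with structure $\tau$, if the distance between $\pi(l,m)$ and $\tau(l,m)$ is bounded independently of $l$ and $m$.

**Example 2.** One tier gives concatenation or its reverse. The structure $(\frac12,+),(\frac12,-)$ inserts the second ranking into the middle of the first.

## 4 Complementary axioms

The first group of axioms concerns schemes.

**Definition 6.** A scheme is

- *associative* if $(\succsim_1\oplus\succsim_2)\oplus\succsim_3$ and $\succsim_1\oplus(\succsim_2\oplus\succsim_3)$ are the same set of rankings, for all pairwise disjoint summands;
- *hereditary* if deleting a letter from one of its patterns gives another of its patterns, provided that both summands remain nonempty;
- *monotone* if it is deterministic and $l*m$ is nondecreasing in each argument.

Heredity says that when a whole class is withdrawn from a merged ranking, the remaining coalitions need not be rearranged.

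Under associativity, iterated sums need no brackets. The restriction of an iterated sum to consecutive summands is an admissible sum of those summands. If the scheme is also deterministic, then $*$ is associative.

The second group consists of two standard axioms on solutions.

**Definition 7.** An SRS satisfies

- *neutrality* (NT) if permuting the individuals in a ranking permutes the social ranking accordingly;
- *weak coalitional anonymity* (WCA) if the verdict on $(x,y)$ is unchanged by every permutation of the coalitions that preserves their intersections with $\{x,y\}$.

Call an SRS *additive* if its verdict is $f(\theta_\succsim(x)-\theta_\succsim(y))$ for an odd function $f:\bigcup_l\mathbb Z^l\to\{-1,0,1\}$ such that, for vectors of equal length,
$$f(d)\ge0,\ f(d')\ge0\quad\Longrightarrow\quad f(d+d')=\max(f(d),f(d')).\tag{1}$$

A pattern of type $(l,m)$ defines two *paddings*. The first extends a vector in $\mathbb Z^l$ by zeros at the letters $\mathsf B$. The second extends a vector in $\mathbb Z^m$ by zeros at the letters $\mathsf A$.

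**Lemma 1.** An SRS satisfies NT, WCA and consistency for all patterns $\mathsf C^l$ if and only if it is additive. An additive SRS is consistent for a pattern if and only if both paddings leave $f$ unchanged.

*Proof.* For each class, count the coalitions containing only $x$, only $y$, both, and neither. By NT and WCA, the verdict depends only on this table of counts, and exchanging the first two columns changes its sign. Hence a table with difference vector $\theta(x)-\theta(y)=0$ gives a tie.

Any two tables with $l$ rows are realized by disjoint rankings, and the pattern $\mathsf C^l$ adds them. Let $U,U'$ have the same difference vector, and let $\overline{U'}$ be $U'$ with its first two columns exchanged. In the identity
$$U+(U'+\overline{U'})=U'+(U+\overline{U'}),$$
both bracketed tables give ties. So $U$ and $U'$ have the same verdict. This defines $f$, and consistency gives (1). The converse is immediate.

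The difference vector of a sum is the sum of the two padded difference vectors. Invariance under the paddings therefore implies consistency, by (1). It is also necessary, because either summand may have difference vector $0$. ∎

## 5 Main results

We begin with the deterministic schemes.

**Theorem 1.** Every associative deterministic scheme is either aligned or tiered, and not both. In the second case its tier structure is unique. Conversely, every aligned scheme is associative, and every tier structure belongs to some associative deterministic scheme.

*Proof.* We say "the triple $(p,q,s)$" for the sum of three rankings with $p$, $q$ and $s$ classes.

***Case I: $p*p=p$ for all $p$.*** We have $p*q=p*q*p*q\ge q*p$, and symmetrically, so $*$ is commutative. Write $p\sqsubseteq g$ if $p*g=g$. This is a partial order in which $p*q$ is an upper bound of $p$ and $q$.

Let $p\sqsubseteq g$. Adding a ranking with $p$ classes to one with $g$ classes creates no new class, so it defines an increasing map $[p]\to[g]$. The two bracketings of the triple $(g,p,g)$ show that this map is the same whichever summand comes first. Call it $\iota_{pg}$.

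For $p\sqsubseteq g\sqsubseteq h$, the triple $(p,g,h)$ gives $\iota_{ph}=\iota_{gh}\circ\iota_{pg}$. Let $\Lambda$ be the direct limit of the ordered sets $[p]$ under these maps, and let $W_p$ be the image of $[p]$.

Given $p$ and $q$, put $g=p*q$. The triple $(p,q,g)$ shows that $\pi(p,q)$ places its summands by $\iota_{pg}$ and $\iota_{qg}$. Hence $W_p\cup W_q=W_g$, and the scheme is aligned.

***Case II: $a*a>a$ for some $a$.*** Fix such an $a$. Write $a_n=a*\dots*a$ with $n$ factors, where a factor $a_0$ is omitted. Below, $O(1)$ denotes a bound depending only on the scheme and on $a$.

*Step 1: sums of rankings with $a$ classes.* Take pairwise disjoint rankings $\succsim_i$, $i\in\mathbb Z$, each with $a$ classes. Their sums over finite intervals of indices agree under restriction, so together they define one weak order. Let $\Lambda$ be its ordered set of classes, and let $V$ consist of the $a$ classes met by $\succsim_0$.

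Patterns depend only on numbers of classes. Hence sending the $k$-th class of $\succsim_i$ to the $k$-th class of $\succsim_{i+1}$ induces an order automorphism $\varphi$ of $\Lambda$. Every orbit meets $V$, so there are at most $a$ orbits. Also $\varphi$ is not the identity, since $|V\cup\varphi V|=a*a>a$.

If $\varphi z\ne z$, call the convex hull of the orbit of $z$ a *track*. It is the disjoint union of the translates of the half-open interval from $z$ to $\varphi z$. That interval meets each orbit at most once, so it is finite.

Thus $\Lambda$ consists of finitely many fixed points and $r\ge1$ disjoint tracks, which we number from best to worst. Track $j$ is ordered like $\mathbb Z$, and $\varphi$ translates it by some $t_j\ge1$ steps. Put
$$t=\sum_jt_j,\qquad \alpha_j=t_j/t.$$
Let $\varepsilon_j=+$ if $\varphi$ moves track $j$ downwards, and $\varepsilon_j=-$ otherwise. This defines a tier structure $\tau$. Let $e(p,q)$ be the distance between $\pi(p,q)$ and $\tau(p,q)$. We must show that $e$ is bounded.

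Let $F$ consist of $t_j$ consecutive points from each track $j$. Each point of $F$ is in the orbit of a point of $V$, and each nonfixed point of $V$ is in the orbit of a point of $F$. Only finitely many powers of $\varphi$ are needed for this. Hence, for every finite interval $I\subseteq\mathbb Z$, the sets $\bigcup_{i\in I}\varphi^iV$ and $\bigcup_{i\in I}\varphi^iF$ differ in $O(1)$ points. Applying this to two adjacent intervals gives
$$a_n=tn+O(1),\qquad e(a_m,a_n)=O(1)\qquad(m,n\ge1).\tag{2}$$

*Step 2: short summands change little.* For all $p,q,s$,
$$|e(p,q*s)-e(p,q)|\le4s+2r,\qquad |e(p*s,q)-e(p,s*q)|\le4s+2r.\tag{3}$$
To see this, use the triples $(p,q,s)$ and $(p,s,q)$, respectively. In each case the two patterns differ only at the $s$ classes met by the additional summand, so their distance is at most $2s$. Each argument of $\tau$ changes by at most $s$, which changes the word by at most $s+r$ letters.

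*Step 3: there are finitely many rays.* Fix $s$. The sequence $(s*a_n)_{n\ge0}$ is nondecreasing, and it lies between $a_n$ and $a_n+s$. If two consecutive terms were equal, it would be constant from then on, contrary to (2). So it is strictly increasing. In particular,
$$s*a>s\quad\text{for every }s.\tag{4}$$

By (2), the set of terms, called the *right ray* of $s$, has density $1/t$ in the positive integers. Therefore at most $t$ right rays are pairwise disjoint. The same holds for the *left rays* $\{a_n*s:n\ge0\}$.

By taking maximal disjoint families of rays, we obtain a finite set $D$, containing $a$, with the following property. Every right ray meets the right ray of a member of $D$, and every left ray meets the left ray of a member of $D$. Two rays of the same kind that meet coincide from that point on.

*Step 4: pairs on these rays.* Fix $d,d'\in D$ and put $s=d*d'$. Two of the $t+1$ numbers $s*a_n$, $0\le n\le t$, have intersecting left rays. Thus
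$$a_h*s*a_n=a_k*s*a_{n'}\tag{5}$$
for some $h,k\ge1$ and $0\le n<n'\le t$. If $h\le k$, the common value $u$ would satisfy
$$u=a_{k-h}*u*a_{n'-n}\ge u*a,$$
contradicting (4). So $h>k$.

Relation (5) therefore removes factors $a$ on the right and adds factors $a$ on the left. Repeating it, for every $N\ge0$ we get
$$a_k*s*a_N=a_M*s*a_{N'}\qquad\text{with } M\ge k,\quad 0\le N'<t.$$
For $m>k$, the second inequality in (3), then the first, and then (2) give
$$
\begin{aligned}
e(a_m*d,\ d'*a_N)&=e(a_{m-k},\ a_k*s*a_N)+O(1)\\
&=e(a_{m-k},\ a_M*s*a_{N'})+O(1)\\
&=e(a_{m-k},\ a_M)+O(1)=O(1).
\end{aligned}
$$
The constants are uniform because $D$ is finite. By Step 3, there is consequently a constant $K$ such that, for all $p$ and $q$,
$$e(a_m*p,\ q*a_n)\le K\quad\text{for all sufficiently large }m,n.\tag{6}$$
How large $m$ and $n$ must be may depend on $p$ and $q$, but $K$ does not.

*Step 5: arbitrary pairs.* Fix $p$ and $q$. Add four rankings with $a_m,p,q,a_n$ classes, and number the classes of the result $1,\dots,N$.

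There are three ways to split the four summands into an initial and a final group. The initial groups have
$$u_1=a_m,\qquad u_2=a_m*p,\qquad u_3=a_m*p*q$$
classes. For large $m$ and $n$, (6) applies to all three splits, since $a_m=a_{m-1}*a$ and $a_n=a*a_{n-1}$.

Cut $(0,N]$ into consecutive intervals of lengths $\alpha_1N,\dots,\alpha_rN$. For $0\le u\le N$, take from the $j$-th interval its initial part of length $\alpha_ju$ if $\varepsilon_j=+$, and its final part of that length otherwise. Let $S(u)$ be the set of integers in these parts.

The pattern of each split is within distance $K$ of the corresponding word of $\tau$. That word has at most $2r$ blocks, and $K$ edits move each surviving letter by at most $K$ places. Hence, with $O(1)$ exceptions, the $i$-th initial group meets exactly the classes in $S(u_i)$. Likewise, with $O(1)$ exceptions, the $i$-th final group meets exactly the classes outside $S(u_i)$.

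The second summand meets every class that is met by the second initial group and not by the first. It meets only classes that are met by both the second initial group and the first final group. It therefore occupies $S(u_2)\setminus S(u_1)$, with $O(1)$ exceptions. In the same way, the third summand occupies $S(u_3)\setminus S(u_2)$, with $O(1)$ exceptions. Counting classes gives
$$u_2-u_1=p+O(1),\qquad u_3-u_2=q+O(1).$$

Within the $j$-th interval, these two sets are adjacent intervals of lengths $\alpha_jp+O(1)$ and $\alpha_jq+O(1)$, in the order given by $\varepsilon_j$. The restriction to the two middle summands has pattern $\pi(p,q)$. Thus $e(p,q)=O(1)$, and the scheme is tiered.

***Exclusiveness and uniqueness.*** An aligned scheme has $\pi(l,l)=\mathsf C^l$, whereas the patterns of a tiered scheme contain boundedly many letters $\mathsf C$.

For a tiered scheme, plot the number of letters $\mathsf A$ minus the number of letters $\mathsf B$ along $\pi(l,l)$, and divide both axes by $l$. As $l\to\infty$, the plot converges to a zigzag with one tooth of signed height $\varepsilon_j\alpha_j$ for each tier. This limit determines $\tau$.

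***The converse.*** In an aligned scheme, both bracketings place every summand on its own window. So the scheme is associative.

Given $\tau$, write $\alpha_j=t_j/t$ with integers $t_j,t$. Let $\Lambda$ consist of $t-1$ points followed by $r$ copies of $\mathbb Z$. Let $\varphi$ fix the $t-1$ points and translate the $j$-th copy by $t_j$ steps, downwards if $\varepsilon_j=+$ and upwards otherwise. Choose $F$ as in Step 1.

For $l=tn+c$ with $0\le c<t$, let $W_l$ consist of the first $c$ fixed points and $\bigcup_{0\le i<n}\varphi^iF$. To add rankings with $l=tn+c$ and $m=tn'+c'$ classes, place them on $W_l$ and $\varphi^nW_m$. The union of these sets is $W_{t(n+n')+\max(c,c')}$. Both bracketings of a triple therefore shift its three windows by $\varphi^0$, $\varphi^n$ and $\varphi^{n+n'}$. The scheme is associative, and it is tiered with structure $\tau$. ∎

We now allow several sums. Say that an associative scheme has *height* $k\in\{1,2,\dots,\infty\}$ if $k$ is the supremum of the numbers of classes in iterated sums of one-class rankings.

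**Theorem 2.** Let $\mathcal P$ be an associative scheme.

1. If its height is infinite, then $\mathcal P$ or its reverse is the concatenation, hinged, shuffle or full scheme.
2. If its height is $k<\infty$ and it is hereditary, then $\mathcal P=\mathcal T_k$ or $\mathcal P=\mathcal B_k$.

All these schemes are associative and hereditary. In particular, the deterministic, associative and hereditary schemes are exactly concatenation, its reverse, top alignment and bottom alignment.

*Proof.* Label $n$ disjoint one-class rankings $1,\dots,n$. Their iterated sums form a nonempty set $\mathcal M_n$ of weak orders on $[n]$. Let $E\subseteq\{\mathsf{AB},\mathsf{BA},\mathsf C\}$ be the set of patterns of type $(1,1)$ in $\mathcal P$. Associativity gives two facts, in which labels are renumbered in order after a restriction.

**(a)** A weak order belongs to $\mathcal M_{l+m}$ if and only if its restrictions to the first $l$ and last $m$ labels belong to $\mathcal M_l$ and $\mathcal M_m$, and the pattern they form belongs to $\mathcal P$.

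**(b)** Suppose that $\mathsf C\in E$ and two consecutive labels are tied. Then the order belongs to $\mathcal M_n$ if and only if deleting one of them gives a member of $\mathcal M_{n-1}$. This follows by adding those two summands first.

***Case I: $E$ contains exactly one of $\mathsf{AB}$ and $\mathsf{BA}$.*** After reversing the scheme if necessary, assume that it is $\mathsf{AB}$. Every member of $\mathcal M_n$ then satisfies $1\succsim2\succsim\dots\succsim n$. If $\mathsf C\notin E$, all these comparisons are strict, and (a) gives concatenation.

If $\mathsf C\in E$, then (a) and (b) show that such an order belongs to $\mathcal M_n$ exactly when it has at most $k$ classes, where $k\ge2$ is the height. If $k$ were finite, two strict chains of length $k$ would have a sum in $\mathcal M_{2k}$. That sum would have at least $2k-1>k$ classes, a contradiction. So $k=\infty$, and (a) gives the hinged scheme.

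***Case II: $E$ contains both or neither of $\mathsf{AB}$ and $\mathsf{BA}$.*** We claim that $\mathcal M_n$ is invariant under all permutations of the labels. This holds for $n\le2$. For $n\ge3$, induction and (a) give invariance under permutations of $\{1,\dots,n-1\}$ and of $\{2,\dots,n\}$. These generate all permutations of $[n]$.

If $\mathsf C\notin E$, no two labels can be tied, since any two can be made consecutive. So $\mathcal M_n$ consists of all linear orders, and (a) gives the shuffle scheme.

If $\mathsf C\in E$, then invariance, (a) and (b) show that $\mathcal M_n$ consists of all weak orders with at most $k$ classes. For $k=\infty$, (a) gives the full scheme. This proves part 1.

The only remaining case has $k<\infty$, and there (a) gives:

**(c)** For $l,m\le k$, the patterns of type $(l,m)$ in $\mathcal P$ are exactly those of length at most $k$.

Now assume heredity. No pattern in $\mathcal P$ of length greater than $k$ contains both $\mathsf A$ and $\mathsf B$. Otherwise, a subword of length $k+1$ containing both would contradict (c).

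It follows that, for $g\ge\max(k,p)$, all admissible patterns of type $(p,g)$ or $(g,p)$ have length $g$. Each is described by an increasing map $[p]\to[g]$. Comparing bracketings gives the following.

- The triple $(g,p,g)$ shows that the two types give the same set $I_{pg}$ of maps.
- For $h\ge g$, the triple $(p,g,h)$ shows that $I_{ph}=I_{gh}\circ I_{pg}$.
- For $p\ge k$, the set $I_{pg}$ has one element. Indeed, in the triple $(p,p,g)$, one bracketing places the first two summands identically. The other places them by independent choices from $I_{pg}$.

For $p\ge k$, the unique pattern of type $(p,p+1)$ has the form $\mathsf C^i\mathsf B\mathsf C^{p-i}$. If $p>k$ and $0<i<p$, deleting a $\mathsf C$ on either side gives two different patterns of type $(p-1,p)$, which is impossible. So for $p>k$ the pattern is $\mathsf C^p\mathsf B$ or $\mathsf B\mathsf C^p$. By heredity, the same alternative holds for all $p\ge k$.

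By (c), $I_{pk}$ contains all increasing maps when $p\le k$. The composition rule and (c) now give $\mathcal T_k$ in the first alternative and $\mathcal B_k$ in the second.

***The converse.*** For each of the first four schemes, the two bracketings of a triple have a common description. They give all common extensions in which, respectively,

- earlier summands lie strictly above later ones;
- earlier summands lie weakly above later ones;
- coalitions of different summands are never tied;
- there is no restriction.

Heredity is clear from the patterns.

For $\mathcal T_k$, both bracketings give all rankings obtained by placing the three summands independently on permitted levels. Indeed, if two summands have at most $k$ classes each, their sums are all the common extensions that fit within the first $k$ levels. If one has more than $k$ classes, the sum fills an initial segment of levels and stays there.

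Deleting a level and moving the lower levels up preserves permitted placements, so $\mathcal T_k$ is hereditary. The case of $\mathcal B_k$ is symmetric. ∎

Thus associative hereditary schemes give exactly the axioms tabulated in Section 3. Call these the *basic axioms*. The next theorem determines their logical relations.

**Theorem 3.** Among SRSs on the infinite population $X$ that satisfy NT and WCA, every nonempty conjunction of basic axioms is equivalent to exactly one property in the left column below. That property implies the basic axioms in the right column and no others.

| Property | Basic axioms implied |
|---|---|
| CCON | CCON |
| HCON | CCON, HCON |
| SCON | CCON, SCON |
| HCON and SCON | CCON, HCON, SCON |
| TCON$_k$, $k\ge1$ | TCON$_j$ for $j\le k$ |
| BCON$_k$, $k\ge1$ | BCON$_j$ for $j\le k$ |
| CCON and TCON | CCON, HCON, and TCON$_j$, BCON$_j$ for $j\le2$ |
| CCON and TCON$_3$ | CCON, HCON, and TCON$_j$, BCON$_j$ for $j\le3$ |
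| CON | all |

In particular, any two of CCON, TCON and BCON imply the third, and the three together do not imply CON.

*Proof.* ***Implications.*** Inclusion of schemes gives the implications in the first six rows and in the last. Every pattern belongs to $\mathcal T_k$ and $\mathcal B_k$ for large $k$. So a conjunction with unbounded indices is equivalent to CON.

By Lemma 1, each TCON$_k$ and each BCON$_k$ implies additivity. For additive solutions, the same lemma translates the axioms into invariance properties of $f$:

- TCON means invariance under appending zeros, and BCON under prepending zeros.
- CCON and HCON each mean invariance under both operations.
- TCON$_k$ and BCON$_k$ add invariance under all insertions of zeros that produce a vector of length at most $k$.
- SCON and CON each mean invariance under all insertions of zeros.

Divide the basic axioms other than CON into three groups: the TCON$_k$, the BCON$_k$, and $\{$CCON, HCON, SCON$\}$. Conjunctions within one group have already been covered.

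A conjunction that meets two groups implies additivity and invariance under both appending and prepending zeros. It therefore implies CCON, HCON, TCON$_2$ and BCON$_2$, and it makes TCON$_k$ equivalent to BCON$_k$ for every $k$. If it contains SCON, it implies CON. It remains to show that CCON and TCON$_4$ imply CON.

Under these two axioms, $f$ is defined on finitely supported integer sequences and is invariant under shifts. The quotient by the subgroup $\{f=0\}$ is a linearly ordered abelian group. Let $g_i$ be the image of the $i$-th unit vector. All $g_i$ have the same sign. If they vanish, then $f=0$. Otherwise, replacing $f$ by $-f$ if necessary, assume that they are positive.

For positive elements of the group, define the usual ratio
$$g'/g=\sup\{a/b: a\ge0,\ b\ge1\text{ integers},\ ag\le bg'\}\in[0,\infty].$$
Finite ratios add and multiply as they do for real numbers. By shift invariance, $\rho=g_{i+1}/g_i$ does not depend on $i$.

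If $\rho=0$, the first nonzero entry of $d$ decides $f(d)$. If $\rho=\infty$, the last one does. Otherwise, the identity $f(a,b)=f(a,0,b)$ gives $\rho=\rho^2$, so $\rho=1$. Then $f(d)$ is the sign of $\sum_id_i$ whenever that sum is nonzero.

In this last case, a vector with sum zero has image $\sum_i(d_1+\dots+d_i)h_i$, where $h_i=g_i-g_{i+1}$. The $h_i$ have a common sign. If they vanish, all such vectors give ties. Otherwise put $\sigma=|h_{i+1}|/|h_i|$. By TCON$_4$,
$$f(a,b-a,-b)=f(a,b-a,0,-b).$$
So $ah_1+bh_2$ and $ah_1+b(h_2+h_3)$ always have the same sign. If $0<\sigma<\infty$, this gives $\sigma=\sigma+\sigma^2$, which is impossible. Hence the first or the last nonzero partial sum decides. These equal the first nonzero entry and the negative of the last nonzero entry, respectively.

In every case, $f(d)$ depends only on the sequence of nonzero entries of $d$. Thus CON holds.

***No further implications.*** All the following solutions satisfy NT and WCA. Write $d=\theta(x)-\theta(y)$.

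*On TCON$_k$ and BCON$_k$.* Let the first nonzero entry among the first $k$ entries of $d$ decide, with a tie if there is none. This solution is additive and satisfies TCON$_k$. Prepending a zero to the last unit vector of $\mathbb Z^k$ changes the verdict, so TCON$_{k+1}$, BCON and CCON fail. The mirror image handles BCON$_k$.

*On CCON and TCON.* Take the sign of $\sum_i2^{-i}d_i$. Both axioms hold. The vector $(1,-2)$ gives a tie and $(1,0,-2)$ does not. So TCON$_3$, BCON$_3$ and SCON fail.

*On CCON and TCON$_3$.* Take the sign of $\sum_id_i$, and break ties by the sign of $-\sum_iid_i$. This is invariant under shifts and under inserting a zero into a vector of length two, so both axioms hold. The vector $(1,-2,1)$ gives a tie and $(1,-2,0,1)$ does not. So TCON$_4$, BCON$_4$ and SCON fail.

*On SCON.* S lex-cel satisfies SCON, because the first class of a shuffle in which exactly one of $x,y$ appears is the first such class of one summand. It fails the pattern $\mathsf C$ on the classes $\{\{x,y\}\}$ and $\{\{x\}\}$, as observed in [12]. So HCON, TCON and BCON fail.

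*On HCON and SCON.* Call an entry *large* if its absolute value is at least $2$. Let the last large entry of $d$ decide. If there is none, let the first nonzero entry decide. Only $d=0$ gives a tie, and zeros are ignored, so we need only check sums of two positive vectors. A shuffle of two positive vectors is positive, which gives SCON.

For HCON, add the last entry of a positive vector $d$ to the first entry of a positive vector $d'$. If $d'$ has a large entry after its first position, the last such entry decides, and the result is positive. Otherwise $d'_1\ge0$. The result is then obtained by weakly raising the last entry of $d$, which is at least $-1$, and appending entries that are not large. Both operations preserve positivity, so HCON holds.

However, $(1,-1)$ is positive and $(2,-2)$ is negative. The pattern $\mathsf{CC}$ fails, and so do TCON and BCON.

These examples also settle the rows CCON and HCON. The right-hand entries are pairwise distinct, so the listed properties are inequivalent. ∎

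Without heredity there is a continuum of independent axioms, and two associative sums can already be as demanding as all sums together.

**Theorem 4.** Consider SRSs on the infinite population $X$ that satisfy NT and WCA.

1. An SRS is consistent for an aligned scheme if and only if it compares individuals by $\sum_kx_kv(z_k)$, for some map $v$ from the scale to a linearly ordered abelian group. Here $z_1,\dots,z_l$ are the points of $W_l$, from best to worst.
2. Consistency for an aligned scheme implies consistency for no pattern outside that scheme.
3. There is an aligned scheme whose consistency axiom, together with TCON, is equivalent to CON.
4. If a strict scoring solution is consistent for an associative deterministic scheme, then the scheme is aligned, or is within bounded distance of concatenation or its reverse.

*Proof.* (1) An aligned scheme contains all patterns $\mathsf C^l$. By Lemma 1, consistency means additivity together with compatibility of $f$ with the inclusions between windows. Such an $f$ extends to the free abelian group on $\Lambda$. Take its quotient by $\{f=0\}$, and let $v(z)$ be the image of $z$. The converse follows from the same lemma.

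(2) Let a pattern of type $(l,m)$ and length $n$ be implied. Suppose it sends position $k$ of the first summand to position $i$. Apply (1) with $v$ the indicator of the $k$-th point $z$ of $W_l$. Invariance of the $k$-th unit vector under padding shows that $z$ is the $i$-th point of $W_n$. The same holds for the second summand. Hence $W_n=W_l\cup W_m$, and the pattern is $\pi(l,m)$.

(3) In Example 1, let every positive integer occur infinitely often among the $i_l$. To insert a zero in position $i$ of a vector, first append zeros until its length $l$ satisfies $i_l=i$. Then apply the inclusion $W_l\subset W_{l+1}$ and remove the appended zeros. Each operation preserves $f$, so CON holds by Lemma 1.

(4) Suppose the scheme is not aligned, and use $\Lambda$ and $\varphi$ from Step 1 of Theorem 1. Two nonzero real linear forms with the same sign on $\mathbb Z^l$ are positive multiples of each other. By Lemma 1, the weights of a sum therefore restrict to a positive multiple of the weights of each summand.

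After normalization at one point, the weights of the finite sums define a function $v:\Lambda\to(0,\infty)$ that is strictly larger on better points. Shifting the indices does not change the numbers of classes, so $v\circ\varphi=\gamma v$ for a constant $\gamma$. Since $\varphi$ moves some point, $\gamma\ne1$.

Thus $v$ takes arbitrarily large and arbitrarily small values on every track. No track can lie above another, so $r=1$. Theorem 1 completes the proof. ∎

We return to merging by percentiles. For a deterministic scheme, define the *deviation*
$$\Delta(l)=\sup\,\bigl|\,i-lj/m\,\bigr|.$$
The supremum is over all $m\ge l$ and all initial segments of $\pi(l,m)$. Here $i$ and $j$ count the classes of the first and second summand in the segment. Merging by percentiles has $\Delta(l)\le1$.

For a sequence $(\xi_n)$ in $[0,1]$, put
$$D_l=\sup_{0\le u\le1}\bigl|\,|\{n\le l:\xi_n<u\}|-lu\,\bigr|.$$
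Schmidt [9] proved that there is an absolute constant $c_0>0$ such that every sequence has $D_l\ge c_0\log l$ for infinitely many $l$. The van der Corput sequence has distinct terms and satisfies $D_l=O(\log(l+1))$ [5, Chapter 2].

**Theorem 5.** There is an absolute constant $c>0$ such that every monotone associative scheme has $\Delta(l)\ge c\log l$ for infinitely many $l$. Some monotone associative scheme has $\Delta(l)=O(\log(l+1))$.

*Proof.* If the scheme is tiered, the first block of $\tau(l,l)$ gives $\Delta(l)\ge\alpha_1l-O(1)$. Otherwise it is aligned, by Theorem 1. For $l\le m$, monotonicity gives $m\le l*m\le m*m=m$. So the windows are nested, say $W_l=\{z_1,\dots,z_l\}$, with the points listed in order of first appearance.

For each $n$, consider the fraction of $W_m$ lying at or above $z_n$. By a diagonal argument, these fractions converge for all $n$ along one subsequence of $m$. Call the limits $\xi_n$.

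If $z_n$ is the $i$-th best point of $W_l$, then $|i-l\xi_n|\le\Delta(l)$. Hence $D_l\le\Delta(l)+1$, and Schmidt's theorem gives the lower bound.

For the upper bound, let $W_l$ consist of the first $l$ terms of the van der Corput sequence, with smaller numbers ranked higher. This scheme is aligned and has $l*m=\max(l,m)$. For $m\ge l$,
$$|i-lj/m|\le D_l+(l/m)D_m=O(\log(l+1)),$$
because $\log(m+1)/m$ is decreasing. ∎

### 5.1 Independence of the axioms

**Proposition 1.** Each of the following holds.

1. Heredity does not imply associativity, even for deterministic schemes.
2. Associativity does not imply heredity. Moreover, the bound on the distance in Theorem 1 is not determined by the tier structure.
3. Theorem 3 fails if $X$ is replaced by any finite population with at least three individuals.

*Proof.* (1) Use $\mathsf A^{l-m}\mathsf C^m$ for $l\ge m$ and $\mathsf C^l\mathsf B^{m-l}$ for $l\le m$. This scheme is hereditary. In the triple $(2,1,2)$, one bracketing puts the middle summand in the worst class, and the other puts it in the best class.

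(2) Fix $K\ge1$ and put $s_l=\max(l-K,0)$. Place the first summand on levels $1,\dots,l$ and the second on levels $s_l+1,\dots,s_l+m$. Together they fill an initial segment of levels, and $s_{l*m}=s_l+s_m$. So the scheme is associative.

For $l,m\ge K$, its pattern is $\mathsf A^{l-K}\mathsf C^K\mathsf B^{m-K}$. It has the tier structure of concatenation, but its distance from concatenation is at least $K$. Deleting a $\mathsf C$ when $l,m>K$ violates heredity.

(3) Modify lex-cel so that it ties all individuals on every linear order of the set of all coalitions. NT and WCA still hold. Such a ranking is neither a summand nor a top- or bottom-aligned sum, so TCON and BCON also hold.

Take distinct $x,y,z$ and such a ranking beginning with $\{x\}\succ\{x,z\}$. Split it after its first class. Both parts put $x$ strictly above $y$, while the whole ranking ties them. So CCON fails. ∎

## 6 Concluding remarks

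Among sums that depend only on the numbers of classes, alignment and concatenation account for all associative single-valued ones, once common scales, tiers and a bounded error are allowed. Heredity then selects exactly the three sums of [12], up to the order of the summands. Allowing several admissible sums adds full consistency, hinged consistency, shuffle consistency and the two sequences TCON$_k$ and BCON$_k$.

Three questions remain open here. The first is to classify sums that may also depend on the sizes of the classes. The second is to describe all solutions consistent with a given tiered scheme, as Theorem 4 does for aligned schemes. The third is whether Theorem 5 holds without monotonicity. By Theorem 1, this last question concerns the discrepancy of union-closed families with exactly one set of each size.
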